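# Targeted Influence Maximization with a Near-Linear Index and Near-Optimal Query Time When Incoming Probabilities Sum to at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A targeted influence query gives a set $T$ of users and a budget $k$, and asks for $k$ seeds that influence as much of $T$ as possible. We consider independent cascade networks with $n$ nodes in which the probabilities entering each node sum to at most one. This class contains the weighted cascade model. We construct, in polynomial time, a single index of $\tilde O(n)$ words that serves arbitrary target sets and budgets. For each query chosen independently of the index, it returns with high probability a $(1-1/e-\epsilon)$-approximation in time $\tilde O(k|T|/\mathrm{OPT})\le\tilde O(|T|)$, without reading the network. Here $\mathrm{OPT}$ is the optimal influence, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. When $T$ is given as an array, this time is optimal up to those factors. For range queries on a fixed number of attributes, the guarantee also covers adaptively chosen queries. The bound of one is sharp. If the sums may reach $1+\delta$ for a fixed $\delta>0$, then under the randomized Strong Exponential Time Hypothesis no index built in polynomial time gives a constant ratio in time $n^{1-\Omega(1)}$, even for one seed and $O(\log^2 n)$ targets.

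**Keywords:** targeted influence maximization, index, reverse reachable set, weighted cascade, multidimensional selection

## 1 INTRODUCTION

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a network. An advertiser usually cares only about a set $T$ of potential customers. This gives the targeted influence maximization problem, TIM for short. The set $T$ changes between campaigns while the network stays the same, so one would like to preprocess the network once and then answer each query quickly.

Jing and Liu [1] pursue this goal for targets selected by multidimensional queries. They cache query results and reverse reachable (RR) sets, and their experiments show that this roughly halves the running time. They prove no bound on the index size or on the query time. For arbitrary target sets, they regard reuse within acceptable space as nearly impossible. The underlying question is whether a small index can make the cost of a query depend on the audience alone, at no loss in the approximation ratio.

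**Example 1.** Take a directed path on $n$ nodes with all probabilities equal to 1. The RR set of the $i$th node has $i$ elements. Storing one RR set per node takes $\Theta(n^2)$ words, and a query with two targets may read $\Theta(n)$ of them. In this network each RR set can of course be written as an interval. We show that a short interval description exists in every network whose incoming probabilities sum to at most one.

There are three obstacles to such an index. First, RR sets are too large to store or read. Second, compressing them by sharing parts makes them dependent, which invalidates the usual sampling analysis. Third, a query cannot examine every node that influences $T$, and the best seeds may be far from $T$.

We overcome all three in *normalized* networks, where the probabilities entering each node sum to at most one. Our contributions are as follows.

1. For normalized networks, we give an index of $\tilde O(n)$ words that answers any fixed query with ratio $1-1/e-\epsilon$ in time $\tilde O(k|T|/\mathrm{OPT})$, with high probability (Theorem 1). This is polylogarithmic time for each sample that ordinary reverse sampling would draw, however large that sample is. The time is sublinear in $|T|$ when the seeds influence many targets.
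2. We show that this time is optimal up to the hidden factors when $T$ is an array (Theorem 2). Under the randomized Strong Exponential Time Hypothesis (SETH), the bound of one cannot be raised to any larger constant (Theorem 3).
3. We prove three structural facts about normalized networks. A list of $\tilde O(|T|)$ candidates contains a nearly optimal seed set (Theorem 4). RR sets with the exact distribution can be stored as $\tilde O(1)$ intervals each, in expectation (Lemma 4). Samples that share their parts remain accurate if no part is needed too often (Lemma 5).
4. For the range queries of [1] on a fixed number of attributes, we obtain the same bounds without listing the target set, even when the queries are adaptive (Corollary 1).

Section 2 discusses earlier work, and Section 3 gives the definitions and the main theorem. Section 4 proves the lower bounds. Section 5 finds the candidate seeds, and Section 6 builds and analyzes the index. Section 7 concludes.

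## 2 RELATED WORK

Kempe et al. [2] introduced the algorithmic framework, including the weighted cascade model. Borgs et al. [3] introduced reverse sampling, which was refined in [4] and elsewhere. On a network with $m$ edges, these methods take $\tilde O(k(n+m))$ time. Guo et al. [5] reduce the sampling cost when incoming probabilities have bounded sum. Seddighin [6] and Zhang [7] recently removed the factor $k$ for general networks. All these bounds are at least linear in the size of the network.

Nguyen et al. [8] adapt reverse sampling to targets. Preprocessing has been used for keyword queries [9], spatial queries [10], arbitrary target sets [11] and multidimensional queries [1]. Cohen et al. [12] build influence sketches from a collection of sampled graphs, and Sadeh et al. [13] bound the number of such graphs in terms of the length of the diffusion. To our knowledge, none of these works guarantees near-linear space together with ratio $1-1/e-\epsilon$ and query time near-linear in $|T|$, even for weighted cascade.

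We use several existing ideas.

- Our hubs are related to random-rank lists [14] and two-hop labels [15].
- Stitching stored pieces of random walks appears in [16, 17]. We stitch branching searches and correct exactly for their collisions.
- Weighted path counts were used to bound influence in [18].
- Our reuse lemma combines the stack representation of random walks [19] with conditioning on an unordered sample, as in U-statistics. The estimator it analyzes is a product-form estimator [20].
- Reserving seeds at which reverse searches stop is due to [5]. Zhang [7] uses $O(\epsilon k)$ such seeds to shorten searches. We use them to limit the dependence between stored samples.
- Greedy selection with decreasing thresholds is from [21].

## 3 PRELIMINARY

### 3.1 Targeted Influence Maximization

A network is a simple directed graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and a probability $p_{uv}$ on each edge. We put $p_{uv}=0$ for non-edges. In the independent cascade model, each edge is *live* with its probability, independently of the others. The RR set $R(a)$ consists of the nodes that reach $a$ along live edges, including $a$.

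**Definition 1 (TIM query).** A query is a pair $(T,k)$ with $T\subseteq V$ and $1\le k\le|T|$. Define
$$\sigma_T(S)=\sum_{a\in T}\Pr[R(a)\cap S\ne\emptyset],\qquad \mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}\sigma_T(S).$$

We write $\sigma$ when $T$ is clear. This function is monotone and submodular [2]. Since targets may be seeded, $\mathrm{OPT}\ge k$.

**Definition 2 (Normalized network).** A network is normalized if $\sum_u p_{uv}\le1$ for every node $v$.

The weighted cascade model, where $p_{uv}=1/\mathrm{indeg}(v)$, is normalized. We assume nothing about degrees, cycles or the length of cascades.

### 3.2 Conventions

We use a word RAM with unit-cost arithmetic on probabilities. The algorithm is told $|T|$ and can read the $i$th entry of an array that lists $T$.

The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. *With high probability* means with probability at least $1-n^{-c}$, where the constant $c$ can be made arbitrarily large by adjusting other constants. Put $\ell=\ln(n/\epsilon)$ and $H_r=\sum_{i=1}^r1/i$. The weight $w(\gamma)$ of a path $\gamma$ is the product of its edge probabilities.

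If $X$ is a sum of independent variables in $[0,1]$, $\mathbb EX\le\mu$ and $0<\delta\le1$, the Chernoff bound gives
$$\Pr\big[|X-\mathbb EX|>\delta\mu\big]\le2e^{-\delta^2\mu/3}.\tag{1}$$
The same bound holds for sampling without replacement [22].

### 3.3 The Main Theorem

**Theorem 1.** *For every normalized network and $0<\epsilon<1/2$, a randomized index of $\tilde O(n)$ words can be built in $\tilde O(n(n+m))$ time with the following property. For every query $(T,k)$ chosen independently of the index, with high probability the query algorithm runs in time $\tilde O(k|T|/\mathrm{OPT})$ and returns a set $S$ with*
$$|S|\le k,\qquad \sigma_T(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$
*The query algorithm does not access $G$.*

In the proof we assume $\epsilon\le1/100$ and obtain the ratio $1-1/e-15\epsilon$. Rescaling $\epsilon$ then gives the statement.

## 4 THE COMPUTATIONAL COMPLEXITY OF INDEXED TIM

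We first show that no index can improve the query time in Theorem 1 by more than the hidden factors.

**Theorem 2.** *Let $k\ge1$, $r\ge10$ and $t\ge kr$ be integers. There are a normalized network and a distribution of target arrays, with $|T|=t$ and $\mathrm{OPT}=kr$, that have the following property. Any algorithm that knows the network and reads at most $k|T|/(10\,\mathrm{OPT})$ entries of the array achieves expected influence at most $\mathrm{OPT}/5$.*

*Proof.* Take $t-kr$ isolated nodes and $100k$ disjoint stars. Each star has edges of probability 1 from its center to $r$ leaves. Let $T$ consist of the isolated nodes and the leaves of $k$ random stars, listed in random order.

The algorithm reads at most $t/(10r)$ entries, so in expectation it sees leaves of at most $k/10$ stars. Given what it has read, each other star was chosen with probability at most $1/100$. The centers of the stars it has seen contribute at most $kr/10$ in expectation. Every other seed contributes at most $\max\{1,r/100\}\le r/10$. ∎

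For the second bound we use a theorem of Chen [23, Theorem 1.5], which builds on [24]. Given two sets of $N$ vectors in $\{0,1\}^{d}$ with $d=\lceil\log^2N\rceil$, their maximum inner product cannot be approximated within a constant factor in time $N^{2-\Omega(1)}$, unless SETH fails. The reduction also applies to randomized algorithms if SETH is assumed for them.

**Theorem 3.** *Assume randomized SETH, and fix $\alpha,\beta,\delta\in(0,1)$. Consider networks with $\sum_up_{uv}\le1+\delta$ for all $v$. No index built in polynomial time answers each query with $k=1$ and $|T|=O(\log^2n)$ in time $O(n^{1-\beta})$, with ratio $\alpha$ and success probability $2/3$.*

*Proof.* Suppose such an index is built in time $O(n^b)$, where $b\ge1$. Split the first set of vectors into groups of size at most $N'=\lceil N^{1/(2b)}\rceil$.

For each group, build a network with one node per vector. For each coordinate $j$, add a directed path of $N'$ nodes, with probabilities 1, that ends at a node $a_j$. If the $i$th vector has a one in coordinate $j$, add an edge of probability $\delta$ from it to the $i$th node of this path. Incoming probabilities sum to at most $1+\delta$, and $N'\le n\le N'(d+1)$.

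For each nonzero vector $y$ of the second set, query $T=\{a_j:y_j=1\}$. A vector $x$ has influence $\delta\langle x,y\rangle$, and a path node has influence at most 1. Let $I$ be the largest inner product of $y$ with a vector of the group.

If $I>1/(\alpha\delta)$, a correct answer is a vector $x$ with $\langle x,y\rangle\ge\alpha I$. Otherwise it suffices to decide whether $I>0$, which the coordinatewise OR of the group reveals. In both cases we obtain a value between $\alpha\delta I$ and $I$.

Use $O(\log N)$ independent indexes per group and keep the largest verified value. Up to logarithmic factors, the total time is $N^{3/2}+N^{2-\beta/(2b)}$. This contradicts Chen's theorem. ∎

## 5 THE BASIC SAMPLING METHOD FOR CANDIDATE SEEDS

From now on the network is normalized.

### 5.1 A Priority Order on the Nodes

Let $P=(p_{uv})$ and $\eta=\epsilon/n$. Let $N=O(n\log n/\epsilon)$ be the least integer with $(1+\eta)^{N+1}\ge n$. Define the PageRank-like potential
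$$\pi=\sum_{i=0}^{N}(1+\eta)^{-i}P^i\mathbf 1 .$$
It can be computed in $\tilde O(n(n+m))$ time. The columns of $P$ sum to at most one, so the entries of $P^i\mathbf 1$ sum to at most $n$. Hence $1\le\pi(v)\le n(N+1)$, and
$$P\pi=(1+\eta)\big(\pi-\mathbf 1+(1+\eta)^{-N-1}P^{N+1}\mathbf 1\big)\le(1+\eta)\pi .$$

The *level* of $v$ is $\lfloor\log_{1+\epsilon}\pi(v)\rfloor$. There are $L=O(\ell/\epsilon)$ levels. Order the nodes by level, and order each level uniformly at random. The words *higher* and *highest* refer to this order.

We use two random walks, each of which stops with any remaining probability.

- The *backward walk* moves from $v$ to $u$ with probability $p_{uv}$.
- The *forward walk* moves from $u$ to $v$ with probability $p_{uv}\pi(v)/((1+\eta)\pi(u))$.

Let $\gamma$ be a simple path from $u$ to a node $x$ whose level is at least that of $u$. Let $q(\gamma)$ be the probability that the forward walk from $u$ begins with $\gamma$. Since $\gamma$ has fewer than $n$ edges,
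$$w(\gamma)\le(1+\eta)^n\frac{\pi(u)}{\pi(x)}\,q(\gamma)\le e^{2\epsilon}q(\gamma).\tag{2}$$

**Lemma 1.** *With high probability, the following hold for every node $v$, with $\Lambda=O(L\log n)$.*

*(a) The simple paths that end at $v$ and whose first node is their highest have total weight at most $\Lambda$.*

*(b) The simple paths that start at $v$ and whose last node is their highest have total weight at most $\Lambda$.*

*Proof.* In a sequence of distinct nodes, call a node a *record* if it is higher than all earlier nodes. Fix a sequence with $i$ nodes of level $j$. Its records of level $j$ are among the left-to-right maxima of a random permutation of these $i$ nodes. Their number $Z$ therefore satisfies
$$\mathbb E\,2^Z\le\prod_{s=1}^i(1+1/s)\le n+1.$$

Run either walk from $v$ and keep its longest initial segment without a repeated node. Let $X_j$ be the expected number of records of level $j$ in this segment, given the order. The walk does not depend on the order, so Jensen's inequality gives $\mathbb E\,2^{X_j}\le n+1$. By Markov's inequality and a union bound, with high probability $X_j=O(\log n)$ for both walks, all $v$ and all nonempty levels.

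The weight in (a) equals $\sum_jX_j$ for the backward walk. By (2), the weight in (b) is at most $e^{2\epsilon}\sum_jX_j$ for the forward walk. ∎

We fix an order that satisfies Lemma 1.

### 5.2 Hubs and Candidates

Explore $R(a)$ by depth-first search from $a$ along reversed live edges, taking in-neighbors in order of their identifiers.

**Definition 3 (Hub).** A visited node is a hub if it is higher than all its proper ancestors in the search tree. The list $\mathrm{Hub}(a)$ contains the hubs in the order visited.

The tree path from a hub to $a$ is live and has the form in Lemma 1(a). Hence $\mathbb E|\mathrm{Hub}(a)|\le\Lambda$. For a query $(T,k)$, put
$$\phi(S)=\sum_{a\in T}\Pr[\mathrm{Hub}(a)\text{ meets }S]\le\sigma(S).$$

Let $K=\lceil c_0\epsilon^{-4}\ell^2\rceil$, where $c_0$ is a sufficiently large constant. For each node $a$, draw $K$ copies of $\mathrm{Hub}(a)$, all from independent live graphs. We call these lists the *scouts* of $a$. The *candidate set* $C$ consists of the nodes on the scouts of the targets.

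The next lemma says that a seed can be replaced, at little loss, by a node that is often a hub.

**Lemma 2.** *Let $u\in S$. Define*
$$g(x)=\sigma\big((S\setminus\{u\})\cup\{x\}\big)-\sigma(S\setminus\{u\}),\qquad U(S,u)=\{x:g(x)\ge(1-3\epsilon)g(u)\}.$$
*Then*
$$\sum_{a\in T}\Pr\big[R(a)\cap S=\{u\}\text{ and }\mathrm{Hub}(a)\text{ meets }U(S,u)\big]\ge\epsilon\,g(u).$$

*Proof.* Write $S'=S\setminus\{u\}$, and let $j$ be the level of $u$. Let $B$ be the set of nodes outside $U(S,u)$ whose level is at least $j$. Let $\Gamma$ be the family of simple paths from $u$ whose last node, and no other node, lies in $B$. No path of $\Gamma$ is an initial part of another, so (2) gives $\sum_{\gamma\in\Gamma}w(\gamma)\le e^{2\epsilon}$.

Suppose that $R(a)\cap S=\{u\}$ and $\mathrm{Hub}(a)$ misses $U(S,u)$. Follow the search tree from $a$ to $u$. The first node of level at least $j$ is a hub, so it lies in $B$. Thus some live simple path from $u$ to $a$ begins with a path $\gamma\in\Gamma$. Let $x$ be the last node of $\gamma$. Then $\gamma$ is live, and the following event $\mathcal A_\gamma$ occurs:

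- $x$ reaches $a$ using live edges outside $\gamma$, and
- $S'$ does not reach $a$ when all edges of $\gamma$ are declared live.

The event $\mathcal A_\gamma$ depends only on edges outside $\gamma$, so it is independent of whether $\gamma$ is live. Whatever the states of the edges of $\gamma$, it implies that $x\in R(a)$ and $R(a)\cap S'=\emptyset$. Summed over $a\in T$, the probability of this last event is $g(x)$, which is less than $(1-3\epsilon)g(u)$. Therefore
$$\sum_{a\in T}\Pr\big[R(a)\cap S=\{u\},\ \mathrm{Hub}(a)\text{ misses }U(S,u)\big]\le e^{2\epsilon}(1-3\epsilon)g(u)\le(1-\epsilon)g(u).$$
Since $g(u)=\sum_{a\in T}\Pr[R(a)\cap S=\{u\}]$, the lemma follows. ∎

**Theorem 4.** *For each query, with high probability $C$ contains a set $O'$ with $|O'|\le k$ and $\sigma(O')\ge(1-4\epsilon)\mathrm{OPT}$.*

*Proof.* Write $g_S(u)=\sigma(S)-\sigma(S\setminus\{u\})$. Call a pair $J\subseteq S$ with $|S|\le k$ *heavy* if $\sum_{u\in J}g_S(u)\ge\epsilon\,\mathrm{OPT}/H_k$.

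The events $R(a)\cap S=\{u\}$ are disjoint for different $u$. For a heavy pair, Lemma 2 thus gives
$$\phi\Big(\bigcup_{u\in J}U(S,u)\Big)\ge\epsilon^2\,\mathrm{OPT}/H_k\ge\epsilon^2k/H_k .$$
The scouts of $T$ all miss this union with probability at most $\exp(-K\epsilon^2k/H_k)$. There are at most $(2n+1)^k$ pairs. So, with high probability, every heavy pair has some $u\in J$ with $C\cap U(S,u)\neq\emptyset$.

Start with $J=S=O$, where $O$ is an optimal set. While $J$ is nonempty, apply one of the following steps.

- If the pair is heavy, choose such a $u$ and some $x\in C\cap U(S,u)$. Replace $u$ by $x$ in $S$, and delete $u$ from $J$. By submodularity, $\sigma(S)$ falls by at most $3\epsilon g_S(u)\le3\epsilon(\sigma(J)-\sigma(J\setminus\{u\}))$.
- Otherwise, delete from both sets the node $u\in J$ that minimizes $g_S(u)$. Then $\sigma(S)$ falls by at most $\epsilon\,\mathrm{OPT}/(H_k|J|)$.

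Both steps preserve $J\subseteq S\subseteq J\cup C$ and $|S|\le k$. The losses of the first kind total at most $3\epsilon\,\mathrm{OPT}$, by telescoping. Those of the second kind total at most $\epsilon\,\mathrm{OPT}$. Take $O'$ to be the final $S$. ∎

### 5.3 Limiting the Load on a Hub

The index will share stored data among all searches that pass through the same hub. We therefore need to control how often this happens. For $D\subseteq V$, define
$$\mathrm{load}_D(z)=\sum_{a\in T}\Pr\big[z\in\mathrm{Hub}(a),\text{ and no node of }D\text{ occurs in this list at or before }z\big].$$

**Lemma 3.** *For every integer $1\le b\le k$, there is a set $D$ with $|D|<b$ such that $\mathrm{load}_D(z)\le H_n\mathrm{OPT}/b$ for all $z$.*

*Proof.* Suppose not, and put $\Delta=H_n\mathrm{OPT}/b$. Start with $D_0=\emptyset$. For $i=1,\dots,b$, the set $W_i=\{z:\mathrm{load}_{D_{i-1}}(z)>\Delta\}$ is nonempty. Choose $z_i$ uniformly from $W_i$, and let $D_i=D_{i-1}\cup\{z_i\}$. The sets $W_i$ are decreasing.

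Fix a list. Say that step $i$ *counts* if $z_i$ occurs in the list and no node of $D_{i-1}$ precedes it. Let $X$ be the number of steps that count. Let $r_i$ be the number of nodes of $W_i$ in the list that are not preceded by a node of $D_{i-1}$. The sequence $r_i$ is nonincreasing.

Given the past, and given that step $i$ counts, $z_i$ is uniform among these $r_i$ nodes. Then $r_{i+1}$ is at most a uniform element of $\{0,\dots,r_i-1\}$. We have $1+\frac1r\sum_{s<r}H_s=H_r$. Backward induction therefore shows that the expected number of counting steps from step $i$ onward is at most $H_{r_i}$, whether or not we condition on step $i$ counting. Conditioning on the first step that counts gives
$$\mathbb EX\le H_n\Pr[\text{the list meets }D_b].$$

Average over the list $\mathrm{Hub}(a)$ and sum over $a\in T$. The left side becomes $\mathbb E\sum_i\mathrm{load}_{D_{i-1}}(z_i)>b\Delta$. The right side becomes $H_n\mathbb E\phi(D_b)\le H_n\mathrm{OPT}=b\Delta$. This is a contradiction. ∎

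The algorithm never computes $D$. It appears only in the analysis.

## 6 INDEX-BASED SOLUTION FOR TIM

### 6.1 Indexing for the RR Sets

**Definition 4 (Block).** A block of $z$ is a random ordered tree whose vertices, called *entries*, are labelled by nodes of $G$. The root is an *inner* entry labelled $z$.

Each inner entry, say with label $v$, independently draws a set that contains each node $u$ with probability $p_{uv}$, independently over $u$. It receives one child for each drawn $u$ that does not already label one of its ancestors. Children are ordered by identifier. A child is an *exit*, with no children of its own, if its label is higher than $z$. Otherwise it is inner.

A label may appear on several branches of a block. Algorithm 1 stitches blocks together and discards the repetitions.

**Algorithm 1.** Search$(a)$

```
Start with no marked nodes and call Open(a).

Open(z):   append z to the list of opened nodes
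           fetch a block of z and call Visit on its root

Visit(e):  keep the entry e and mark its label
           for each child f of e, in order:
               if the label of f is marked:  skip f
               else if f is an exit:         Open(label of f)
               else:                         Visit(f)
```

Each node is opened at most once in a search. Number the inner entries of each block consecutively in preorder. The *code* of a search is the set of numbers of the kept entries, written as disjoint intervals.

**Lemma 4.** *Suppose that the fetched blocks are drawn independently as in Definition 4.*

*(a) The marked nodes and the list of opened nodes have the joint distribution of $R(a)$ and $\mathrm{Hub}(a)$. Each marked node labels exactly one kept entry.*

*(b) The code has at most $\Lambda+1$ intervals in expectation.*

*(c) If one block is drawn for every node, the expected total number of inner entries with any given label is at most $\Lambda$.*

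*Proof.* (a) Reveal the set drawn by an entry only when that entry is visited. This set is independent of everything revealed so far. Each label is visited at most once, so we may take the set to be the live in-neighbors of that label. The drawn nodes that were omitted in Definition 4 are ancestors, and are already marked. Thus Algorithm 1 performs the depth-first search of Section 5.2.

The root of a block is higher than its other inner entries and lower than its exits. By induction, the opened nodes are exactly the hubs.

(b) Each skip corresponds to a distinct live edge that enters a node of $R(a)$ and is not in the search tree. The event $v\in R(a)$ does not depend on the edges entering $v$. Hence the expected number of live edges entering nodes of $R(a)$ is
$$\sum_v\Pr[v\in R(a)]\sum_up_{uv}\le\mathbb E|R(a)|.$$
The search tree has $|R(a)|-1$ edges. So the expected number of skips is at most one.

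Each opened block supplies one interval. Each skip removes at most one subinterval, namely the inner entries of a subtree. The code therefore has at most $|\mathrm{Hub}(a)|$ intervals, plus one for each skip.

(c) An inner entry labelled $x$ in a block of $z$ corresponds to a simple path $\gamma$ from $x$ to $z$ on which $z$ is highest. This entry is present with probability $w(\gamma)$. Apply Lemma 1(b). ∎

To build the index, draw $K$ independent blocks for every node, and number all their inner entries. Store the following for every node $v$.

1. **Occurrences.** The list $\mathrm{Occ}(v)$ of the numbers of the inner entries labelled $v$.
2. **Codes.** The codes of $K$ runs of Search$(v)$. Each fetch chooses one of the $K$ available blocks, uniformly and independently.
3. **Scouts.** The $K$ scouts of $v$ from Section 5.2, which are independent of the blocks and codes.

Each individual stored search satisfies the hypothesis of Lemma 4. So the expected size of the index is $O(nK\Lambda)=\tilde O(n)$.

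Drawing the blocks takes $\tilde O(n+m)$ expected time, by Lemma 4(c). Each code or scout takes $\tilde O(n+m)$ time. The expected construction time is therefore $\tilde O(n(n+m))$.

For a target set $T$, define $\hat\sigma(S)$ to be $1/K$ times the number of stored searches from $T$ that mark a node of $S$. A search marks $x$ exactly when its code meets $\mathrm{Occ}(x)$.

### 6.2 Reusing the Blocks

Although each stored search has the correct distribution, different searches share blocks. We show that this dependence is harmless when the loads are small.

Fix $D\subseteq V$. A *stopped search* halts when it is about to open a node of $D$. Its *transcript* consists of its starting node and the blocks it fetched. For a function $y$ from transcripts to $\{0,1\}$, define two quantities.

- $A(y)$ is the sum, over $a\in T$, of the expectation of $y$ on a stopped search from $a$ with fresh blocks.
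- $\hat A(y)$ is $1/K$ times the sum of $y$ over the $K|T|$ stored searches from $T$, each cut off where it would stop.

**Lemma 5.** *Let $\mathcal F$ be a fixed finite family of such functions, and let $M,\Delta\ge1$. Suppose that $A(y)\le M$ for all $y\in\mathcal F$ and $\mathrm{load}_D(z)\le\Delta$ for all $z$. Put $t=\epsilon^{-2}(\ln|\mathcal F|+\ell)$. If $K\ge c_1(t\Delta/M+\ell)$ for a sufficiently large constant $c_1$, then with high probability*
$$|\hat A(y)-A(y)|\le\epsilon M\qquad\text{for all }y\in\mathcal F.$$

*Proof.* We compare the index with an auxiliary experiment. Give each node an infinite stack of independent blocks. Run $\theta=\lceil c_2t|T|/M\rceil$ stopped searches one after another, from independent uniform nodes of $T$. Each fetch removes the top block of the relevant stack. The transcripts $\tau_1,\dots,\tau_\theta$ are independent and identically distributed. Write $\bar y=\theta^{-1}\sum_iy(\tau_i)$.

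Let $\Omega$ be the event that no stack loses more than $K$ blocks. Let $\mathcal E$ be the event that $\Omega$ fails or that $\big||T|\bar y-A(y)\big|>\epsilon M/4$ for some $y\in\mathcal F$. The number of blocks removed at $z$ is binomial, with mean
$$\theta\,\mathrm{load}_D(z)/|T|\le c_2t\Delta/M+1\le K/2.$$
Choose $c_2$ and then $c_1$ large enough. Then (1) and a union bound give $\Pr[\mathcal E]\le\epsilon n^{-c-1}/8$.

Let $\mathcal B$ record, for every node, the *unordered* multiset of the first $K$ blocks in its original stack. It has the same distribution as the multisets of blocks in the index, and we identify the two. Given $\mathcal B$, the top blocks are independent uniform choices from these multisets. The first search uses only top blocks. Therefore
$$F(y):=\mathbb E[y(\tau_1)\mid\mathcal B]=\mathbb E[\hat A(y)\mid\mathcal B]/|T|.$$

The event $\Omega$ is a symmetric function of the transcripts. Given the transcripts, and on $\Omega$, the multiset at $z$ consists of the blocks of $z$ in the transcripts, completed to size $K$ by fresh independent blocks. This description is also symmetric in the transcripts. Consequently $\mathbb E[\mathbf 1_\Omega\,y(\tau_i)\mid\mathcal B]$ is the same for all $i$, and
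$$\big|F(y)-\mathbb E[\bar y\mid\mathcal B]\big|\le\Pr[\Omega^c\mid\mathcal B].$$
It follows that, for all $y\in\mathcal F$ simultaneously,
$$\big||T|F(y)-A(y)\big|\le\epsilon M/4+2n\Pr[\mathcal E\mid\mathcal B].$$
By Markov's inequality, $\Pr[\mathcal E\mid\mathcal B]\le\epsilon/(8n)$ except with probability $n^{-c}$. The right side is then at most $\epsilon M/2$.

Fix such a $\mathcal B$. Given $\mathcal B$, the stored searches are independent. So $K\hat A(y)$ is a sum of independent indicators with mean $K|T|F(y)\le2KM$. By (1), it differs from its mean by more than $\epsilon KM/2$ with probability at most $2e^{-\epsilon^2KM/24}$. Since $KM\ge c_1t$, a union bound over $\mathcal F$ completes the proof. ∎

### 6.3 The Query Algorithm

**Algorithm 2.** IndexTIM$(T,k)$

1. If $k\ge|T|$, return $T$ and the estimate $|T|$.
2. Collect the scouts of $T$, and form the candidate set $C$.
3. Choose $S_0$ by $\lfloor\epsilon k\rfloor$ steps of the greedy algorithm for meeting as many of these scouts as possible.
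4. Set $S_1=\emptyset$. For the thresholds $K|T|,\ (1-\epsilon)K|T|,\ (1-\epsilon)^2K|T|,\dots$, scan $C$ and add each node whose current marginal gain in $K\hat\sigma(S_1)$ reaches the threshold. Stop as soon as $|S_1|=k-\lfloor\epsilon k\rfloor$, or after a pass with threshold at most 1.
5. Return $S_0\cup S_1$ and the estimate $\hat v=\hat\sigma(S_1)$.

**Theorem 5.** *For each fixed query, Algorithm 2 takes $\tilde O(|T|)$ expected time. With high probability it returns a set of at most $k$ nodes with influence at least $(1-1/e-13\epsilon)\mathrm{OPT}$, and an estimate $\hat v\in[\mathrm{OPT}/2,\,2\,\mathrm{OPT}]$.*

*Proof.* We may assume $k<|T|$. We show that $\hat v$ is large and that the output has influence nearly $\hat v$. Then we bound the time.

*The estimate is large.* Take $O'\subseteq C$ from Theorem 4. It depends only on the scouts. Apply Lemma 5 with $D=\emptyset$, $M=\Delta=\mathrm{OPT}$, and the single function that indicates whether a node of $O'$ is marked. The load condition holds because $\mathrm{load}_\emptyset(z)\le\sigma(\{z\})$. We obtain $\hat\sigma(O')\ge(1-5\epsilon)\mathrm{OPT}$.

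Each node added in Step 4 has at least $1-\epsilon$ times the largest marginal gain in $C$. If the thresholds run out, all remaining gains are zero and $\hat v\ge\hat\sigma(O')$. Otherwise at least $(1-\epsilon)k$ nodes were added, and the usual greedy recurrence gives $\hat v\ge(1-e^{-(1-\epsilon)^2})\hat\sigma(O')$. In both cases,
$$\hat v\ge(1-1/e-6\epsilon)\mathrm{OPT}.\tag{3}$$

*The reserved seeds account for the heavily used hubs.* Take $D$ from Lemma 3 with $b=\lceil\epsilon^2k\rceil$. We claim that
$$\phi(D\cup S_0)-\phi(S_0)\le5\epsilon\,\mathrm{OPT}.\tag{4}$$

Let $\hat\phi(S)$ be $1/K$ times the number of scouts of $T$ that meet $S$. The scouts are independent and $\mathrm{OPT}\ge k$. So (1) and a union bound give $|\hat\phi(S)-\phi(S)|\le\epsilon\,\mathrm{OPT}$ for all $|S|\le k$, with high probability.

If $D=\emptyset$, (4) is trivial. Otherwise $1\le|D|<\epsilon^2k$, and so $\lfloor\epsilon k\rfloor\ge\epsilon k/2$. After Step 3, every node has marginal gain at most $\hat\phi(S_0)/\lfloor\epsilon k\rfloor$ in $\hat\phi$. Hence
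$$\hat\phi(D\cup S_0)-\hat\phi(S_0)\le2\epsilon\hat\phi(S_0)\le3\epsilon\,\mathrm{OPT}.$$
Since $|D\cup S_0|\le k$, this proves (4).

*The output has influence nearly $\hat v$.* For $|S|\le k$, let $y_S$ indicate that the stopped search halts at $D$ or marks a node of $S$. Then $A(y_S)\le\sigma(S)+\sigma(D)\le2\,\mathrm{OPT}$.

Apply Lemma 5 to these at most $(n+1)^k$ functions, with $M=2\,\mathrm{OPT}$ and $\Delta=H_n\mathrm{OPT}/b$. Because $k\le b/\epsilon^2$, we have $t\Delta/M=O(\epsilon^{-4}\ell^2)$, so our choice of $K$ suffices. Thus, for all $|S|\le k$,
$$\hat\sigma(S)\le\hat A(y_S)\le A(y_S)+2\epsilon\,\mathrm{OPT}.$$

If $y_S=1$ on a search from $a$, then either $R(a)$ meets $S\cup S_0$, or $\mathrm{Hub}(a)$ meets $D$ and misses $S_0$. Hence
$$A(y_S)\le\sigma(S\cup S_0)+\phi(D\cup S_0)-\phi(S_0).$$
Taking $S=S_1$ and using (4), we get
$$\hat v\le\sigma(S_0\cup S_1)+7\epsilon\,\mathrm{OPT}.\tag{5}$$
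Inequalities (3) and (5) give both the ratio and the bounds on $\hat v$.

*Time.* The scouts and codes of $T$ have expected total length $O(K|T|\Lambda)$. Steps 2 and 3 take time near-linear in this length. The set $C$ is independent of the blocks, so Lemma 4(c) gives
$$\mathbb E\sum_{x\in C}|\mathrm{Occ}(x)|\le K|T|\Lambda\cdot K\Lambda=\tilde O(|T|).$$

For Step 4, put the intervals of the codes of $T$ into a segment tree. It supports deleting an interval, and counting or reporting the intervals that contain a given number, in logarithmic time per operation or reported item. We keep only the intervals of searches not yet met by $S_1$.

A search keeps at most one entry labelled $x$. So the marginal gain of $x$ in $K\hat\sigma$ is exactly the sum of the counts at the numbers in $\mathrm{Occ}(x)$. When $x$ is selected, we report these intervals and delete all intervals of the corresponding searches. Each interval is deleted at most once, and there are $\tilde O(1)$ passes over $C$. ∎

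The expected bounds can be made worst-case. Build $O(\log n)$ independent copies of the index, and discard any copy that exceeds six times the bound on its expected size or construction time. Run a query on the remaining copies in turn, one step at a time, and return the first answer.

By Markov's inequality, each copy has constant probability of surviving and finishing within six times its expected time bound. With high probability, therefore, some copy finishes within this limit and no copy gives a wrong answer. If none finishes, return an arbitrary answer. From now on, IndexTIM denotes this version.

### 6.4 Sublinear Query Time

*Proof of Theorem 1.* Let $\lambda=c_3\epsilon^{-2}k\ln n$ for a large constant $c_3$. For $s=1,2,4,\dots$, do the following.

- If $s\ge|T|$, return the set given by IndexTIM$(T,k)$.
- Otherwise draw a uniform $s$-subset $T_s\subseteq T$, and run IndexTIM$(T_s,k)$. If its estimate is at least $\lambda$, return its set.

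The sets $T_s$ are independent of the index, so Theorem 5 holds for all calls with high probability. Put $\mu_s=s\,\mathrm{OPT}/|T|$. By (1), for sampling without replacement, with high probability
$$\Big|\sigma_{T_s}(S)-\frac{s}{|T|}\sigma_T(S)\Big|\le\epsilon\max\{\mu_s,\lambda/4\}$$
for all $s<|T|$ under consideration and all $|S|\le k$.

If $\mu_s\le\lambda/4$, the estimate is at most $2(1+\epsilon)\lambda/4<\lambda$, so we do not stop. If we stop with $s<|T|$, the error above is therefore at most $\epsilon\mu_s$. The returned set then has ratio at least
$$(1-1/e-13\epsilon)(1-\epsilon)-\epsilon\ge1-1/e-15\epsilon.$$

If $\mu_s\ge4\lambda$, the estimate is at least $(1-\epsilon)\mu_s/2\ge\lambda$, so we stop. Hence the last value of $s$ is at most $8\lambda|T|/\mathrm{OPT}$. Each round takes $\tilde O(s)$ time, and the total is $\tilde O(k|T|/\mathrm{OPT})$. The bounds on space and construction time were proved in Sections 6.1 and 6.3. ∎

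### 6.5 Multidimensional Selection

Suppose that each node has $d$ attributes. As in [1], let a query $Q$ select the target set $Q(V)$. Here we take $Q$ to be a conjunction of ranges, one per attribute. A range may be a single value or the whole domain.

**Corollary 1.** *Fix $d$ and $c$. For a normalized network, an index of $\tilde O(n)$ words can be built in $\tilde O(n(n+m))$ time with the following property, which holds with probability at least $1-n^{-c}$ over its construction. For every range query $Q$ and every $1\le k\le|Q(V)|$, the query algorithm returns a $(1-1/e-\epsilon)$-approximation in time $\tilde O(k|Q(V)|/\mathrm{OPT})$, with probability at least $1-n^{-c}$ over its own random choices. In particular, queries may depend on earlier answers.*

*Proof.* A range tree [25] uses $\tilde O(n)$ words and expresses $Q(V)$ as a disjoint union of $O(\log^dn)$ stored arrays. It thus provides $|Q(V)|$, and the $i$th target for any $i$, in polylogarithmic time. Theorem 1 needs no other access to the targets.

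There are at most $n^{2d+1}$ pairs $(Q(V),k)$ with $Q(V)$ nonempty. Apply Theorem 1 with failure probability $n^{-2c-2d-1}$. For a fixed pair, Markov's inequality shows that the failure probability given the index exceeds $n^{-c}$ with probability at most $n^{-c-2d-1}$. Take a union bound over the pairs. ∎

Other predicates, including the set predicates of [1], are covered by Theorem 1 once their targets are listed.

## 7 CONCLUSION

In normalized independent cascade networks, arbitrary target sets can be served by one index of near-linear size. It retains the ratio $1-1/e-\epsilon$, and its query time is optimal for array access up to factors polynomial in $\log n$ and $1/\epsilon$. Under randomized SETH, a comparable index cannot exist once incoming probabilities may sum to any fixed constant above one.

These are asymptotic results, and we report no experiments. The hidden factors are large: the index has $O(n\epsilon^{-5}\log^5(n/\epsilon))$ words. For unrestricted target sets, the guarantee assumes that the query is chosen independently of the index. We leave open whether the construction time can be made near-linear, and whether the same bounds hold for the linear threshold model, where the independence used in Lemma 2 fails.

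## REFERENCES

1. Jing D, Liu T. Efficient Targeted Influence Maximization Based on Multidimensional Selection in Social Networks. *Front Phys* (2021) 9:768181.
2. Kempe D, Kleinberg J, Tardos É. Maximizing the Spread of Influence through a Social Network. In: KDD (2003).
3. Borgs C, Brautbar M, Chayes J, Lucier B. Maximizing Social Influence in Nearly Optimal Time. In: SODA (2014). Revised version, arXiv:1212.0884.
4. Tang Y, Shi Y, Xiao X. Influence Maximization in Near-Linear Time: A Martingale Approach. In: SIGMOD (2015).
5. Guo Q, Wang S, Wei Z, Chen M. Influence Maximization Revisited: Efficient Reverse Reachable Set Generation with Bound Tightened. In: SIGMOD (2020).
6. Seddighin S. Maximizing Social Influence in Almost Linear Time. arXiv:2609.36236 (2026).
7. Zhang Z. Budget-Independent Influence Maximization in Nearly Linear Time. arXiv:2609.23604 (2026).
8. Nguyen HT, Thai MT, Dinh TN. A Billion-Scale Approximation Algorithm for Maximizing Benefit in Viral Marketing. *IEEE/ACM Trans Networking* (2017) 25:2419–29.
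9. Li Y, Zhang D, Tan K-L. Real-time Targeted Influence Maximization for Online Advertisements. *Proc VLDB Endow* (2015) 8:1070–81.
10. Li G, Chen S, Feng J, Tan K-L, Li W-S. Efficient Location-Aware Influence Maximization. In: SIGMOD (2014).
11. Epasto A, Mahmoody A, Upfal E. Real-time Targeted-Influence Queries over Large Graphs. In: ASONAM (2017).
12. Cohen E, Delling D, Pajor T, Werneck RF. Sketch-based Influence Maximization and Computation: Scaling up with Guarantees. In: CIKM (2014).
13. Sadeh G, Cohen E, Kaplan H. Sample Complexity Bounds for Influence Maximization. In: ITCS (2020).
14. Cohen E. Size-Estimation Framework with Applications to Transitive Closure and Reachability. *J Comput Syst Sci* (1997) 55:441–53.
15. Cohen E, Halperin E, Kaplan H, Zwick U. Reachability and Distance Queries via 2-Hop Labels. *SIAM J Comput* (2003) 32:1338–55.
16. Das Sarma A, Gollapudi S, Panigrahy R. Estimating PageRank on Graph Streams. *J ACM* (2011) 58(3).
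17. Łącki J, Mitrović S, Onak K, Sankowski P. Walking Randomly, Massively, and Efficiently. In: STOC (2020).
18. Zhou C, Zhang P, Guo J, Zhu X, Guo L. UBLF: An Upper Bound Based Approach to Discover Influential Nodes in Social Networks. In: ICDM (2013).
19. Wilson DB. Generating Random Spanning Trees More Quickly than the Cover Time. In: STOC (1996).
20. Kuntz J, Crucinio FR, Johansen AM. Product-Form Estimators: Exploiting Independence to Scale up Monte Carlo. *Stat Comput* (2022) 32.
21. Badanidiyuru A, Vondrák J. Fast Algorithms for Maximizing Submodular Functions. In: SODA (2014).
22. Hoeffding W. Probability Inequalities for Sums of Bounded Random Variables. *J Am Stat Assoc* (1963) 58:13–30.
23. Chen L. On the Hardness of Approximate and Exact (Bichromatic) Maximum Inner Product. In: CCC (2018). arXiv:1802.02325.
24. Abboud A, Rubinstein A, Williams R. Distributed PCP Theorems for Hardness of Approximation in P. In: FOCS (2017).
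25. Bentley JL. Multidimensional Divide-and-Conquer. *Commun ACM* (1980) 23:214–29.
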